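# Sharp thresholds for estimating the number of clusters at a fixed probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

A standard way to count the clusters of a density on $\mathbb R^d$ is to keep the fraction $p$ of the observations at which a kernel estimate with bandwidth $h_n$ is largest, link those within distance $r_n$, and count the connected components. Sufficient conditions for the consistency of this count are known. We locate the boundary between consistency and inconsistency, with exact constants, for every $d\ge2$. When $r_n$ is at least of the order of $h_n$, one explicit exponent $\kappa$ decides the matter: the count is correct with high probability if $\kappa<0$, and equals $n^{\kappa+o(1)}$ otherwise. In particular, DBSCAN has a sharp threshold for its parameter MinPts, of order $n^{2/(d+2)}(\log n)^{d/(d+2)}$, below which it returns polynomially many false clusters. For the usual continuous kernels we also treat smaller radii. There is a critical bandwidth at which the plug-in level set acquires the correct topology, and at which the smallest admissible radius drops from order $(\log n/n)^{1/(d+2)}$ to order $(\log n/n)^{1/d}$.

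*Index Terms* — Clustering; Density level sets; DBSCAN; Kernel estimate; Random geometric graphs.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R^d$. Hartigan (1975) defines the clusters at level $t$ as the connected components of $\mathscr L(t)=\{f\ge t\}$. Cadre, Pelletier and Pudlo (2009) index these sets by a probability $p\in(0,1)$, through the level
$$t^{(p)}=\sup\{t\ge0:\mathbb P(X_1\in\mathscr L(t))\ge p\},$$
and study the following procedure. Compute the kernel estimate
$$\hat f_n(x)=\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big).$$
As in Hyndman (1996), let $t_n^{(p)}$ be the empirical $(1-p)$-quantile of the values $\hat f_n(X_i)$. Keep the observations with $\hat f_n(X_i)\ge t_n^{(p)}$, and join two of them when their distance is at most $r_n$. The number $k_n$ of components of this graph estimates the number $k$ of clusters. Versions with a known level are due to Cuevas et al. (2000) and Biau et al. (2007). With the uniform kernel and $r_n=h_n$, the graph is that of DBSCAN (Ester et al., 1996).

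Theorem 3.1 of Cadre et al. (2009) gives consistency when $r_n$ dominates both $\|\hat f_n-f\|_\infty$ and $(\log n/n)^{1/d}$. Their discussion of calibration suggests that the first requirement cannot be dropped. This raises the question we address: for which pairs $(h_n,r_n)$ does the procedure work?

**Radii of the order of the bandwidth or larger.** Noise in $\hat f_n$ creates small islands along the boundary of the level set. Theorem 2.1 counts those that the graph fails to absorb, on the logarithmic scale, and determines when there are none. Corollary 2.2 deduces the threshold for DBSCAN. In the plane, MinPts must exceed an exact multiple of $\sqrt{n\log n}$, so constant and logarithmic choices are inconsistent. Theorem 2.3 gives the threshold for being correct at all $p$ in an interval simultaneously, as a dendrogram requires.

**Small radii and the plug-in set.** Theorem 3.1 identifies a critical value $\beta^*$ of $nh_n^{d+2}/\log n$. Below it, the set $\{\hat f_n\ge t_n^{(p)}\}$ has polynomially many components. Above it, this set is homeomorphic to $\mathscr L(t^{(p)})$, and the smallest admissible radius is asymptotically the same as if $f$ were known. Corollary 3.2 gives that radius below the critical bandwidth. The requirement suggested by Cadre et al. is thus of the right order for $h_n=n^{-\alpha}$ with $1/(d+2)<\alpha<1/d$, and is too strong by a power of $n$ just above $\beta^*$.

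**Earlier work.** Maier et al. (2009) give sufficient conditions for cluster identification with nearest neighbor graphs. Much of the later theory modifies the procedure, removing false clusters by comparing two levels (Chaudhuri et al., 2014; Steinwart, 2015; Jiang, 2017; Bobrowski et al., 2017; Bariletto and Walker, 2026). Wang et al. (2019) obtain optimal rates for DBSCAN under a notion of consistency that tolerates small additional clusters. Samworth and Wand (2010) and Doss and Weng (2018) choose the bandwidth to minimize a measure of the symmetric difference, which is insensitive to such clusters. Qiao (2021) recovers the topology of the plug-in contour when $nh_n^{d+4}/\log n\to\infty$. We know of no earlier matching necessary and sufficient conditions for the unmodified procedure.

Three ideas in the proofs are borrowed. Moderate deviations on independent Poisson blocks are the tool behind functional laws of the logarithm (Deheuvels and Mason, 1992; Mason, 2004). Convex duality for the cost of a geometric event in a Gaussian field appears in Adler et al. (2014). The role of empty half-balls at the boundary of a fixed domain comes from Penrose (1999).

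Sections 2 and 3 state the results, and Sections 4 and 5 prove them. Two appendices collect deterministic facts.

## 2 The number of clusters found by the graph

### 2.1 Notations

We write $\lambda$ for Lebesgue measure, $B(x,r)$ for a closed ball, $\omega_d=\lambda(B(0,1))$, and $\|\cdot\|_2$ for the norm of $L^2(\lambda)$. "With high probability" (whp) means with probability tending to one. Set
$$\varepsilon_n=\sqrt{\frac{\log n}{nh_n^d}},\qquad \beta_n=\frac{nh_n^{d+2}}{\log n}=\frac{h_n^2}{\varepsilon_n^2}.$$
We usually drop the index from $h_n,r_n,\varepsilon_n$, and write $t=t^{(p)}$ and $\Gamma=\{f=t\}$.

**Assumption 1 [on $f$].** The dimension is $d\ge2$. The density is $C^2$, has a bounded Hessian and vanishes at infinity. Moreover $g:=\min_\Gamma\|\nabla f\|>0$.

**Assumption 2 [on $h_n$].** $h\to0$ and $nh^d/\log n\to\infty$.

**Assumption 3a [on $K$].** The kernel is a probability density $K(x)=\Phi(\|x\|)$, where $\Phi$ is bounded, nonincreasing and zero on $(1,\infty)$.

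All results hold both for the estimated threshold $\hat t=t_n^{(p)}$ and for the fixed threshold $\hat t=t$. The *vertices* are the $X_i$ with $\hat f_n(X_i)\ge\hat t$, and $k_n$ is the number of components of the graph joining vertices at distance at most $r$.

The kernel enters through the function
$$\mathcal C(\rho)=\sup_\nu\frac{\int x_1\,\nu(dx)}{\|K-K*\nu\|_2},\qquad\rho>0,\tag{2.1}$$
where $\nu\ne\delta_0$ ranges over finitely supported probability measures on $\{\|x\|<\rho\}$. By Lemma A.1, $\mathcal C(\rho)$ is the least norm of a function $u$ such that $x\mapsto x_1+K*u(x)$ attains its maximum over $B(0,\rho)$ at the origin. It measures the noise needed to raise a peak on a unit slope.

### 2.2 Asymptotic behavior of $k_n$

Suppose that $r\to0$, $\liminf r/h>0$, and
$$\frac{\log(1/h)}{\log n}\to\alpha,\qquad\frac{d\log(r/h)}{\log n}\to b,\qquad\frac{h\,\mathcal C(r/h)}{\varepsilon}\to\xi\in[0,\infty].\tag{2.2}$$
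These limits always exist along subsequences.

**Theorem 2.1.** *Under Assumptions 1, 2, 3a and the conditions above, let*
$$\kappa=\frac{3d\alpha-1}2-\Big(\sqrt b+\frac{g\,\xi}{\sqrt{2t}}\Big)^2.$$

*(i) If $\kappa<0$, then $\mathbb P(k_n=k)\to1$.*

*(ii) If $\kappa\ge0$, then $\log k_n/\log n\to\kappa$ in probability.*

DBSCAN with radius $h$ and MinPts $=m$ calls $X_i$ a core point if $B(X_i,h)$ contains at least $m$ observations. Its clusters correspond to the components of the graph joining core points at distance at most $h$. It targets the level $t$ when $m=nt\omega_dh^d$. With $\mathcal C$ computed for the uniform kernel, put
$$m_n^*=t\,\omega_d\;n^{2/(d+2)}\left(\frac{2(d-1)\,t\log n}{(d+2)\,g^2\,\mathcal C(1)^2}\right)^{d/(d+2)}.$$

**Corollary 2.2.** *Let Assumption 1 hold. Let $m=m_n\ge1$ be integers with $m/n\to0$, and run DBSCAN with $h$ defined by $m=nt\omega_dh^d$.*

*(i) If $\liminf m/m_n^*>1$, it returns exactly $k$ clusters whp.*

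*(ii) If $\limsup m/m_n^*<1$, it returns at least $n^c$ clusters whp, for some $c>0$.*

*More precisely, if $m/m_n^*\to x\in(0,1]$, the number of clusters is $n^{\kappa+o_{\mathbb P}(1)}$ with $\kappa=\frac{d-1}{d+2}(1-x^{(d+2)/d})$. If $m/\log n\to\infty$ and $m/m_n^*\to0$, it is $n^{1+o_{\mathbb P}(1)}m^{-3/2}$.*

Explicit bounds on $\mathcal C(1)$ are given in Remark A.2. We next let $p$ vary, and write $k_n(p)$ for the count obtained with the threshold $t_n^{(p)}$.

**Theorem 2.3.** *In the setting of Theorem 2.1, let $0<p_1<p_2<1$, and suppose that $\nabla f\ne0$ on $\mathcal B=\{t^{(p_2)}\le f\le t^{(p_1)}\}$. Let $k$ be the common number of clusters at these levels, and set*
$$\kappa'=d\alpha-\Big(\sqrt b+\xi\min_{\mathcal B}\frac{\|\nabla f\|}{\sqrt{2f}}\Big)^2.$$
*The probability that $k_n(p)=k$ for all $p\in[p_1,p_2]$ tends to $1$ if $\kappa'<0$, and to $0$ if $\kappa'>0$.*

## 3 The critical radius and the plug-in level set

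### 3.1 Notations

Let $R_n$ be the smallest radius for which the graph has at most $k$ components. There is a constant $r_0>0$ such that, whp, a radius $r\le r_0$ gives the correct count if and only if $r\ge R_n$ (see Section 4.1). Radii smaller than the bandwidth are sensitive to the smoothness of the kernel, so we strengthen Assumption 3a.

**Assumption 3b [on $K$].** In addition to Assumption 3a, $\Phi$ is $C^2$ on $[0,1]$ and $\Phi(1)=0$.

This covers the triangular, Epanechnikov, biweight and triweight kernels. Define
$$\beta^*=\frac{2(d-1)}{d+2}\,\frac{t\,\|\partial_1K\|_2^2}{g^2}.$$

### 3.2 Asymptotic behavior of $R_n$

**Theorem 3.1.** *Let Assumptions 1, 2 and 3b hold.*

*(i) Suppose $\limsup\beta_n<\beta^*$. There is $c>0$ such that $\{\hat f_n\ge\hat t\}$ has at least $n^c$ components whp, and $k_n\ge n^c$ whp whenever $r=o(h)$.*

*(ii) Suppose $\liminf\beta_n>\beta^*$. Then $\{\hat f_n\ge\hat t\}$ is homeomorphic to $\mathscr L(t)$ whp, and*
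$$\frac{n\,t\,\omega_dR_n^d}{\log n}\xrightarrow{\mathbb P}\frac{2(d-1)}d.$$

**Corollary 3.2.** *Let Assumptions 1, 2 and 3b hold.*

*(i) If $\beta_n\to0$ and $h=n^{-\alpha+o(1)}$, then*
$$\frac{R_n}{\varepsilon_n}\xrightarrow{\mathbb P}\frac{\sqrt t\,\|K\|_2}{g}\Big(\sqrt{3d\alpha-1}-\sqrt{d(d+2)\alpha-d}\Big).$$
*Assumption 3a suffices for this part.*

*(ii) If $\beta_n\to\beta\in(0,\beta^*)$, the distance from $R_n/h$ to the set of solutions $\rho$ of $\mathcal C(\rho)\|\partial_1K\|_2=\sqrt{\beta^*/\beta}$ tends to zero in probability. This set is a nonempty compact interval in $(0,\infty)$, and is a single point for all but countably many $\beta$.*

**Proof.** For (i), apply Theorem 2.1 with $r=x\varepsilon$, $x>0$. Then $2b=d(d+2)\alpha-d$, and $\xi=x/\|K\|_2$ by Lemma A.1. Hence $\kappa$ changes sign at the stated value of $x$. For (ii), take $r=\rho h$. Then $\kappa=\frac{d-1}{d+2}\big(1-\mathcal C(\rho)^2\|\partial_1K\|_2^2\,\beta/\beta^*\big)$, and the claim follows from the properties of $\mathcal C$ in Lemma A.1. □

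**Remark 3.3.** We do not decide consistency exactly at the thresholds, for instance when $\kappa=0$. Radii $r=o(h)$ are classified only under Assumption 3b.

## 4 Proof of Theorem 2.1: counting the false clusters

The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line.

### 4.1 Auxiliary results

Let $f_h=\mathbb E\hat f_n$ and $w=\varepsilon+h$. Assumption 1 implies that $f$ and $\nabla f$ are bounded and that $\|f_h-f\|_\infty=O(h^2)$. Under our assumptions, $\|\hat f_n-f_h\|_\infty\le C\varepsilon$ whp (Einmahl and Mason, 2005, Theorem 1). Order statistics are 1-Lipschitz for the supremum norm. So $t_n^{(p)}$ is within $\|\hat f_n-f\|_\infty$ of the empirical quantile of the $f(X_i)$, which is $t+O_{\mathbb P}(n^{-1/2})$ by Appendix B. Hence, for some constant $A$, whp
$$\|\hat f_n-f\|_\infty+|\hat t-t|\le Aw/2.\tag{4.1}$$
With $\eta$ as in Appendix B, whp all vertices lie in $\mathscr L(t-\eta)$ and each component of $\mathscr L(t+\eta)$ contains a vertex. Thus $k_n\ge k$ whp, simultaneously for all $r$ below a constant $r_0$.

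Since $nh^d/\log n\to\infty$, a union bound shows that for each fixed $\delta>0$, whp
$$\text{every ball of radius }\delta h\text{ centered in }\mathscr L(t/2)\text{ contains an observation.}\tag{4.2}$$

Let $\mathbb P^*$ denote the model in which the sample is replaced by a Poisson process with intensity $nf$. The normalization of $\hat f_n$ is unchanged, and so is its mean. Conditioning on the number of points gives, for any event $E$,
$$\mathbb P(E)\le3\sqrt n\;\mathbb P^*(E).\tag{4.3}$$

For a bounded function $G$ with compact support, set
$$Z^G(x)=\frac1{nh^d\varepsilon}\Big(\sum_iG\Big(\frac{x-X_i}h\Big)-n\int G\Big(\frac{x-y}h\Big)f(y)\,dy\Big).$$
We write $Z=Z^K$, so that $\hat f_n=f_h+\varepsilon Z$. Let $\bar f$ be the supremum of $f$ on $x-h\,\mathrm{supp}\,G$. In both models, Bernstein's inequality bounds the probability of $\{Z^G(x)\ge y\}$, for $y>0$, by
$$\exp\Big(-\frac{y^2\log n}{2\bar f\,\|G\|_2^2+2\|G\|_\infty\,y\,\varepsilon}\Big).\tag{4.4}$$

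Under Assumption 3b we set $\nabla K=0$ at the origin and on the unit sphere.

**Lemma 4.1.** *Let $G=K$, or let $G=\partial_jK$ under Assumption 3b. Let $S$ be compact and $q>0$. There is $C$, and for each $\theta>0$ there is $\delta>0$, such that in both models, with probability at least $1-n^{-q}$ for large $n$,*
$$\sup_S|Z^G|\le C\quad\text{and}\quad|Z^G(x)-Z^G(x')|\le\theta\ \text{ for all }x,x'\in S\text{ with }\|x-x'\|\le\delta h.$$

**Proof.** For $\delta\le1$, the function $\sup_{\|v\|\le\delta}|G(\cdot+v)-G|$ has a uniformly bounded, compactly supported majorant $G_\delta$ with $\int G_\delta\le C\delta$. For $G=K$, take $\Phi((\|x\|-\delta)_+)-\Phi(\|x\|+\delta)$ and integrate over the level sets of $\Phi$. For $G=\partial_jK$, the oscillation is at most $C\delta/\|x\|$ when $2\delta<\|x\|<1-\delta$, and the rest of its support has volume $O(\delta)$.

Take a net of $S$ with mesh $h/n$ and $O(n^{d+1})$ points. If $x$ is within $h/n$ of a net point $x_0$, then
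$$|Z^G(x)-Z^G(x_0)|\le|Z^{G_{1/n}}(x_0)|+C/(n\varepsilon).$$
Apply (4.4) to $\pm G$ and $\pm G_{1/n}$ at the net points. Apply it also to $G(\cdot+v)-G$ for pairs of net points with $\|v\|\le2\delta$. The squared norms are at most $C$, $C/n$ and $C\delta$, respectively. As $\varepsilon\to0$, a union bound concludes the proof when $\delta$ is small. □

**Lemma 4.2.** *Let $U$ be a compact set on which $f>0$, let $u\in L^2$, and let $L,\theta>0$. Uniformly in $z\in U$ and in rotations $O$,*
$$\mathbb P^*\Big(\sup_{\|x\|\le L}|Z(z+hOx)-K*u(x)|\le\theta\Big)\ge n^{-\|u\|_2^2/(2\min_Uf)-o(1)}.$$
*Moreover, for fixed $y\ge0$, uniformly in $z\in U$,*
$$\mathbb P^*(Z(z)>y)\ge n^{-y^2/(2\|K\|_2^2\min_Uf)-o(1)}.\tag{4.5}$$

**Proof.** The function $K*u$ is uniformly continuous. By Lemma 4.1 with $q$ large, it suffices to treat a fixed finite set of points $x^1,\dots,x^N$, with a smaller $\theta$. By compactness we may take $z=z_n\to z_0$. For $s\in\mathbb R^N$, let $G_s=\sum_js_jK(x^j-\cdot)$. Then
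$$\frac1{\log n}\log\mathbb E^*\exp\Big(\log n\sum_js_jZ(z+hOx^j)\Big)=\int\frac{e^{\varepsilon G_s(y)}-1-\varepsilon G_s(y)}{\varepsilon^2}f(z+hOy)\,dy,$$
which tends to $f(z_0)\|G_s\|_2^2/2$. This limit is finite and differentiable in $s$. The Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6) therefore gives the large deviation lower bound on open sets, at speed $\log n$. The rate at the point $(K*u(x^j))_j$ is
$$\sup_s\big\{\langle G_s,u\rangle-f(z_0)\|G_s\|_2^2/2\big\}\le\frac{\|u\|_2^2}{2f(z_0)}.$$
For (4.5), take $u=y'K/\|K\|_2^2$ and let $y'\downarrow y$. □

### 4.2 Peaks and islands

Passing to subsequences, we assume that either $r/h\to\rho\in(0,\infty)$ or $r/h\to\infty$. In the first case $b=0$. In the second, $\xi=\lim r/(\|K\|_2\varepsilon)$ by Lemma A.1. In both cases, $\xi<\infty$ implies $h=O(r)$ and $r=O(\varepsilon)$.

Where $\nabla f(z)\neq0$, let $e_z=\nabla f(z)/\|\nabla f(z)\|$, and let $O_z$ be a rotation sending the first basis vector $e_1$ to $e_z$. Fix $z_0$ with $f(z_0)>0$ and $g_0=\|\nabla f(z_0)\|>0$, and put
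$$s_0=\sqrt{2f(z_0)}\,\|K\|_2,\qquad\zeta=\frac{g_0\,\xi}{\sqrt{2f(z_0)}},\qquad I(z_0)=(\sqrt b+\zeta)^2.$$
If $r/h\to\infty$, then $g_0r/\varepsilon\to s_0\zeta$.

Let $\mathsf P_z(\theta)$ be the event that
$$Z(z)-Z(x)\ge\frac{\nabla f(z)\cdot(x-z)-\theta r}{\varepsilon}-\theta\quad\text{for all }x\in B(z,(1-\theta)r).\tag{4.6}$$
It increases with $\theta$.

**Lemma 4.3.** *For each $I'<I(z_0)$, there are $\theta>0$ and a neighborhood $U$ of $z_0$ such that $\sup_{z\in U}\mathbb P(\mathsf P_z(\theta))\le n^{-I'}$ for large $n$.*

**Proof.** We may assume $I'>0$.

*Case $b=0$.* Fix $\xi'\in(0,\xi)$ with $(g_0\xi')^2/(2f(z_0))>I'$. There are $c,D>0$ and finitely supported probability measures $\nu_n$ on $B(0,(1-c)r/h)$ such that, for large $n$,
$$\|K-K*\nu_n\|_2=D,\qquad h\int x_1\,d\nu_n\ge\max(cr,\ \xi'D\varepsilon).$$
Indeed, if $r/h\to\rho$, take a fixed measure that is nearly optimal in (2.1), and use the continuity of $\mathcal C$. If $r/h\to\infty$, take the uniform law on $N$ points that are more than $2$ apart and within a bounded distance of $(1-\gamma)(r/h)e_1$. Here $N$ is large, $\gamma$ is small, and $D^2=(1+1/N)\|K\|_2^2$.

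For small $\theta$, averaging (4.6) gives
$$Z(z)-\int Z(z+hO_zx)\,\nu_n(dx)\ge\big(\|\nabla f(z)\|-\theta/c\big)\xi'D-\theta.$$
The left side is $Z^G(z)$ for a function with $\|G\|_2=D$ and $\|G\|_\infty\le\|K\|_\infty$, and it involves only the points in $B(z,r+h)$. Apply (4.4). The resulting exponent approaches $(g_0\xi')^2/(2f(z_0))$ as $\theta\to0$ and $U$ shrinks.

*Case $b>0$.* The ball $B(z+(1-2\theta)re_z,\theta r)$ contains $n^{b+o(1)}$ points that are more than $2h$ apart. Under $\mathbb P^*$ the values of $Z$ at these points are independent. Fix a small $\gamma>0$. By (4.5), if $U$ is small, each value exceeds $(1-\gamma)s_0\sqrt b$ with probability at least $n^{-(1-\gamma)b}$. By (4.3), the $\mathbb P$-probability that none does is at most $3\sqrt n\exp(-n^{\gamma b+o(1)})$.

If one of them does, (4.6) yields
$$Z(z)\ge(1-\gamma)s_0\sqrt b+\big((1-3\theta)\|\nabla f(z)\|-\theta\big)r/\varepsilon-\theta.$$
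For any fixed $y<s_0(\sqrt b+\zeta)$, the right side eventually exceeds $y$ if $\gamma$, $\theta$ and $U$ are small. Apply (4.4) with $y^2/s_0^2>I'$. □

Given $y\in\mathbb R$, $\theta>0$ and $\sigma\in(0,1)$, let $\mathsf E_z$ be the event that both
$$\sup_{B(z,\sigma r/2)}\hat f_n>f(z)+(y+\theta)\varepsilon\tag{4.7}$$
and
$$\hat f_n(x)\le f(z)+(y-\theta)\varepsilon\quad\text{whenever }\sigma r\le\|x-z\|\le(1+\sigma)r.\tag{4.8}$$
This event depends only on the points in $B(z,2r+h)$.

**Lemma 4.4.** *Suppose $\xi<\infty$. For each $I'>I(z_0)$, there are $y,\theta,\sigma$ and a neighborhood $U$ of $z_0$ such that $\inf_{z\in U}\mathbb P^*(\mathsf E_z)\ge n^{b-I'}$ for large $n$.*

**Proof.** *Case $r/h\to\rho$.* Let $s=\lim g_0h/\varepsilon=g_0\xi/\mathcal C(\rho)$. With $u_\rho$ from Lemma A.1, put $u=su_\rho+\gamma K$. Since $\|su_\rho\|_2=g_0\xi$, we can choose $\gamma>0$ so that $\|u\|_2^2/(2f(z_0))<I'$.

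The function $F(x)=sx_1+K*u(x)$ is continuous. Since $K*K$ has a strict maximum at the origin, $F(x)<F(0)$ for $0<\|x\|\le\rho$. This remains true for $0<\|x\|\le(1+2\sigma)\rho$ if $\sigma$ is small. Choose $y$ and $\theta$ such that
$$F(0)\ge y+4\theta,\qquad F(x)\le y-4\theta\ \text{ for }\sigma\rho/2\le\|x\|\le(1+2\sigma)\rho.$$
For $U$ small and $n$ large, $(f_h(z+hO_zx)-f(z))/\varepsilon$ is within $\theta$ of $sx_1$ on $B(0,3\rho)$. So $\mathsf E_z$ holds whenever $Z(z+hO_z\,\cdot)$ is within $\theta$ of $K*u$ on that ball. Lemma 4.2 gives the claim.

*Case $r/h\to\infty$.* Put $y=s_0(\sqrt b+\zeta)+3\theta$, with $\theta$ so small that $(y+2\theta)^2/s_0^2<I'$. Choose $\sigma$ and $U$ so small that, for large $n$,

- $f_h\ge f(z)-\theta\varepsilon$ on the ball in (4.7), and
- $f_h\le f(z)+(s_0\zeta+\theta)\varepsilon$ on the annulus in (4.8).

Then (4.8) holds if $Z\le s_0\sqrt b+\theta$ on the annulus. For $U$ small this has probability tending to one: apply (4.4) at level $s_0\sqrt b+\theta/2$ on a $\delta h$-net with $n^{b+o(1)}$ points, and then Lemma 4.1.

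Next, (4.7) holds if $Z>y+2\theta$ at one of $n^{b+o(1)}$ points of the inner ball that are more than $2h$ apart. By independence and (4.5), this has probability at least $2n^{b-I'}$ for $U$ small and $n$ large. Finally, (4.7) and (4.8) are independent under $\mathbb P^*$, because $\sigma r/2>2h$. □

### 4.3 Proof of Theorem 2.1

Put $a=(3d\alpha-1)/2$, so that $\varepsilon/h^d=n^{a+o(1)}$. With $I=\min_\Gamma I(\cdot)$, we have $\kappa=a-I$.

*Upper bound.* Fix $I'<I$. By Lemma 4.3 and compactness, there is $\theta>0$ such that $\mathbb P(\mathsf P_z(\theta))\le n^{-I'}$ throughout a neighborhood of $\Gamma$. Take $\delta$ small, and work on the events (4.1), (4.2) and that of Lemma 4.1, with oscillation bound $\theta/2$.

Consider two observations in the same component of $\mathscr L(t+Aw)$. Join them by a chain of points of that component with steps at most $\delta h$, and replace each intermediate point by an observation within $\delta h$. These observations lie in $\mathscr L(t+Aw/2)$, so they are vertices, and consecutive ones are within $3\delta h\le r$. Thus exactly $k$ components of the graph meet $\mathscr L(t+Aw)$. Every other component lies in the band $\{|f-t|\le Aw\}$.

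In such a component, let $X_i$ maximize $\hat f_n$. Then $X_i$ is a *peak*: $\hat f_n(X_j)\le\hat f_n(X_i)$ for every observation $X_j\in B(X_i,r)$. Otherwise $X_j$ would be a higher vertex of the same component.

Take a $\delta h$-net $\mathcal N$ of the band with $O(w/h^d)$ points, and let $z\in\mathcal N$ be within $\delta h$ of $X_i$. For $x\in B(z,(1-\theta)r)$, pick an observation $X_j$ within $\delta h$ of $x$. As $2\delta h\le\theta r$, it lies in $B(X_i,r)$, and so
$$0\le\hat f_n(X_i)-\hat f_n(X_j)\le\varepsilon\big(Z(z)-Z(x)+\theta\big)-\nabla f(z)\cdot(x-z)+C(\delta h+r^2+h^2).$$
The last term is at most $\theta r$, so $\mathsf P_z(\theta)$ holds. Distinct components give distinct points $z$, since $2\delta h\le r$. Therefore, whp,
$$0\le k_n-k\le\sum_{z\in\mathcal N}\mathbf 1_{\mathsf P_z(\theta)}.\tag{4.9}$$
If $\xi<\infty$, then $w=O(\varepsilon)$, and the sum has mean at most $n^{a-I'+o(1)}$. If $\xi=\infty$, then $\mathcal N$ has at most $n$ points and we may take $I'=2$. Markov's inequality gives (i) and the upper bound in (ii).

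*Lower bound.* We may assume $\kappa>0$, so that $\xi<\infty$. Fix $I'\in(I,a)$, and apply Lemma 4.4 at a point $z_0\in\Gamma$ with $\|\nabla f(z_0)\|=g$. Cover $[t-Aw,t+Aw]$ by a bounded number of deterministic levels $\tau$, spaced $\theta\varepsilon/4$ apart. For each of them, the set
$$\{z\in U:\ |f(z)+y\varepsilon-\tau|\le\theta\varepsilon/4\}$$
has volume at least $c\varepsilon$ by Appendix B. It therefore contains at least $c\varepsilon/r^d=n^{a-b+o(1)}$ points that are more than $4r+2h$ apart.

The corresponding events $\mathsf E_z$ are independent under $\mathbb P^*$. By Chernoff's bound, at least $n^{a-I'-o(1)}$ of them occur, except with $\mathbb P^*$-probability $\exp(-n^c)$. By (4.3), this holds whp under $\mathbb P$, for all the levels at once.

Now select $\tau$ with $|\hat t-\tau|\le\theta\varepsilon/4$. If $\mathsf E_z$ occurs at one of its points, then $|\hat t-f(z)-y\varepsilon|\le\theta\varepsilon/2$, so the annulus in (4.8) contains no vertex. For small $\delta$, Lemma 4.1 and $h=O(\varepsilon)$ show that $\hat f_n$ varies by at most $\theta\varepsilon/2$ over distances $\delta h$. By (4.7) and (4.2), there is then a vertex at distance less than $\sigma r$ from $z$. No edge can cross the annulus, so the component of this vertex stays in $B(z,\sigma r)$. Hence $k_n\ge n^{a-I'-o(1)}$ whp. Let $I'\downarrow I$. □

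### 4.4 Proofs of Corollary 2.2 and Theorem 2.3

**Proof of Corollary 2.2.** We argue along subsequences, with $m/m_n^*\to x\in[0,\infty]$. If $m/\log n\to\infty$, apply Theorem 2.1 with the uniform kernel, $r=h$ and $\hat t=t$. Here $b=0$ and
$$\frac{g^2\xi^2}{2t}=\frac{d-1}{d+2}\,x^{(d+2)/d}.$$
If $0<x<\infty$, then $a=(d-1)/(d+2)$. If $x=\infty$, then $\kappa=-\infty$. If $x=0$, then $\kappa=a\ge(d-1)/(d+2)$ and $n^a=n^{1+o(1)}m^{-3/2}$. This gives all the claims in that case.

It remains to prove (ii) when $m=O(\log n)$. Fix $\theta\in(0,1/2)$, and then a small $\delta$ with
$$(1+\theta)(1-\sqrt d\,\delta)^d>1>(1-\theta)(1+\sqrt d\,\delta)^d.$$
Tile the space by cubes of side $\delta h$. Near a point $z\in\Gamma$, their mean counts are $(1+o(1))M$, where $M=m\delta^d/\omega_d$ is bounded away from zero. Require at least $(1+\theta)M$ points in each cube meeting $B(z,2h)$, and at most $(1-\theta)M$ in every other cube meeting $B(z,6h)$. Then $B(z,h)$ contains a core point, while the annulus with radii $4h$ and $5h$ contains none. This isolates a cluster.

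The Poisson rate function at $1\pm\theta$ is at most $\theta^2$. So each requirement has $\mathbb P^*$-probability at least $c\,e^{-2\theta^2M}$, and the whole event has probability at least $c\exp(-2\cdot7^d\theta^2m)$. There are $n^{(d-1)/d+o(1)}$ disjoint balls $B(z,7h)$ centered on $\Gamma$. Take $\theta$ small, and conclude by Chernoff's bound and (4.3). □

**Proof of Theorem 2.3.** Use (4.1) at $p_1$ and $p_2$, together with the monotonicity of $p\mapsto t_n^{(p)}$.

Suppose $\kappa'<0$. Being a peak does not depend on the threshold. Hence (4.9) holds for all $p\in[p_1,p_2]$ at once, if $\mathcal N$ is a net of $\{t^{(p_2)}-Aw\le f\le t^{(p_1)}+Aw\}$. This net has $n^{d\alpha+o(1)}$ points, and Lemma 4.3 concludes the argument.

Suppose $\kappa'>0$. Choose $z_0$ with $t^{(p_2)}<f(z_0)<t^{(p_1)}$ and $I(z_0)<d\alpha$. A small neighborhood of $z_0$ contains $n^{d\alpha-b+o(1)}$ points that are more than $4r+2h$ apart. By Lemma 4.4 and (4.3), whp $\mathsf E_z$ occurs at one of them. As above, some observation $X_i$ enclosed by the annulus has $\hat f_n(X_i)>f(z)+y\varepsilon$. Whp this value lies strictly between $t_n^{(p_2)}$ and $t_n^{(p_1)}$, so it equals $t_n^{(p)}$ for some $p\in[p_1,p_2]$. For this $p$, the component of $X_i$ stays in $B(z,r)$. It is distinct from the $k$ components meeting $\mathscr L(t^{(p_1)}+Aw)$, so $k_n(p)>k$. □

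## 5 Proof of Theorem 3.1: the critical radius

### 5.1 Proof of part (i)

Here $\liminf\log(1/h)/\log n\ge1/(d+2)$, so $a\ge(d-1)/(d+2)$ along every convergent subsequence. By Lemma A.1(iv), we can fix $\rho>0$ such that
$$\frac{g^2\,\mathcal C(\rho)^2}{2t}\limsup\beta_n<\frac{d-1}{d+2}.$$
For the radius $\rho h$, the exponent $\kappa$ is then bounded away from zero. Section 4.3 provides whp at least $n^c$ disjoint balls, each containing a vertex enclosed by an annulus on which $\hat f_n<\hat t$. These give distinct components of the plug-in set, and of the graph for every $r\le\rho h$. □

### 5.2 Preliminaries for part (ii)

From now on $\liminf\beta_n>\beta^*$, so $\varepsilon=O(h)$. Enlarging $A$, we replace $w$ by $h$ in (4.1). Let $\mathcal B_n=\{|f-t|\le2Ah\}$, and let $S$ be the closed 1-neighborhood of $\mathscr L(t/2)$. Fix $\mu>0$, and define $r$ and $\ell$ by
$$nt\omega_dr^d=\mu\log n,\qquad\ell=r\log n.$$
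Both $\varepsilon$ and $\ell/h$ are $O(n^{-c})$.

Define $\nabla\hat f_n$ everywhere by termwise differentiation. A segment meets the singular spheres and their centers in finitely many points, so the fundamental theorem of calculus holds along every segment.

**Lemma 5.1.** *There are $c_1,C_1>0$ such that the following hold whp.*

*(a) $\|\nabla\hat f_n\|\le C_1$ on $S$, and $\nabla\hat f_n(x)\cdot e_x\ge c_1$ on $\mathcal B_n$.*

*(b) For fixed $L$, $\hat f_n(x)-\hat f_n(z)=\nabla\hat f_n(z)\cdot(x-z)+o(r)$, uniformly in $z\in\mathcal B_n$ and $x\in B(z,Lr)$.*

*(c) For all $|\tau-t|\le Ah$, the set $\{\hat f_n=\tau\}$ contains at least $c\ell^{1-d}$ points that are more than $3\sqrt d\,\ell$ apart. Also $\lambda(|\hat f_n-\tau|\le s)\le Cs$ for $0<s\le Ah/2$.*

*(d) $\{\hat f_n\ge\hat t\}$ is homeomorphic to $\mathscr L(t)$.*

**Proof.** We have $\nabla\hat f_n=\nabla f+O(h)+\beta_n^{-1/2}Z^{\nabla K}$. Lemma 4.1 gives the first bound in (a). Since $r=o(h)$, it also gives (b).

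Choose $\beta^*<\beta'<\liminf\beta_n$. By radial symmetry, $\|e\cdot\nabla K\|_2=\|\partial_1K\|_2$ for every unit vector $e$. So (4.4) gives, uniformly in $z\in\mathcal B_n$,
$$\mathbb P\big(e_z\cdot Z^{\nabla K}(z)\le-g\sqrt{\beta'}\big)\le n^{-\frac{d-1}{d+2}\frac{\beta'}{\beta^*}+o(1)}.$$
There is a $\delta h$-net of $\mathcal B_n$ with $O(h^{1-d})=O(n^{(d-1)/(d+2)})$ points. Whp, at all of them,
$$\nabla\hat f_n(z)\cdot e_z\ge g\big(1-\sqrt{\beta'/\beta_n}\big)-o(1).$$
Lemma 4.1 extends a positive lower bound to $\mathcal B_n$, which proves (a).

Applying (a) to short chords shows that $\hat f_n$ increases at rate at least $c_1$ along the gradient lines of $f$ within $\mathcal B_n$. By (4.1), it crosses each level $\tau$ with $|\tau-t|\le Ah$ exactly once on each line, and nowhere outside $\mathcal B_n$. In the coordinates of Appendix B, $\{\hat f_n=\tau\}$ is thus the graph of a continuous function on $\Gamma$. This gives (d), and Fubini's theorem gives the volume bound. The projection of this graph onto $\Gamma$ is Lipschitz and surjective, so a maximal separated subset has at least $c\ell^{1-d}$ points. □

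The estimated boundary depends on the very observations whose gaps we must study. The following coupling removes this dependence.

Start with an i.i.d. sample $\mathcal X'=(X_i')$ from $f$, with estimates $\hat f_n'$ and $\hat t'$. Tile $\mathbb R^d$ by cubes of side $\ell$. Mark each cube independently with probability $\pi$, where $\pi=1$ or $\pi=(\log n)^{-4}$. If $X_i'$ lies in an unmarked cube, set $X_i=X_i'$. Otherwise draw $X_i$ independently from $f$ conditioned on that cube. Given the marks, the pairs $(X_i,X_i')$ are i.i.d. with both marginals equal to $f$. We may therefore take $\mathcal X=(X_i)$ as our sample.

**Lemma 5.2.** *In this coupling:*

*(a) $\sup_S|\hat f_n-\hat f_n'|\le C\sqrt\pi\,\ell$ and $|\hat t-\hat t'|\le C\ell$ whp.*

*(b) Whp $\mathcal X'$ is such that the following holds, uniformly in $z\in\mathcal B_n$ and in Borel sets $W\subset B(z,2r)$. Given $\mathcal X'$, and given that all cubes meeting $B(z,2r)$ are marked, the probability that $W$ contains no point of $\mathcal X$ is*
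$$n^{-\mu\lambda(W)/(\omega_dr^d)+o(1)}.$$

**Proof.** (a) Since $\pi(h/\ell)^d\ge n^c$, Chernoff's bound shows that whp, for all $x\in S$, the marked cubes meeting $B(x,h)$ have total volume at most $C\pi h^d$. Given such marks, $\hat f_n(x)-\hat f_n'(x)$ is a sum of independent centered terms. Their total variance is at most
$$\frac{C\pi\ell^2}{nh^{d+2}}\le\frac{C\pi\ell^2}{\log n},$$
and each is bounded by $C\ell/(nh^{d+1})\le C\ell\varepsilon/\log n$. Bernstein's inequality on a net of polynomial size gives the first bound, because both estimates are $Ch^{-d-1}$-Lipschitz.

With Lemma 5.1(a) and (4.1), it follows that $\max(\hat f_n(X_i),3t/4)$ and $\max(\hat f_n'(X_i'),3t/4)$ differ by at most $C\ell$ for every $i$. The same is then true of their empirical quantiles, which whp are unaffected by the truncation.

(b) Near $\mathcal B_n$ we have $f=t+O(h)$, and $n\ell^d$ is of order $(\log n)^{d+1}$. So whp every relevant cube $Q$ contains $N_Q=(1+o(1))nt\ell^d$ points. The probability in question is
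$$\prod_Q\big(1-(1+o(1))\lambda(W\cap Q)/\ell^d\big)^{N_Q}=\exp\big(-(1+o(1))nt\lambda(W)\big).\qquad\square$$

### 5.3 Proof of part (ii)

The topological claim is Lemma 5.1(d). It remains to show that whp $k_n=k$ if $\mu>2(d-1)/d$, and $k_n>k$ if $\mu<2(d-1)/d$. A set is called *empty* if it contains no point of $\mathcal X$.

**The case $\mu>2(d-1)/d$.** Note that $\mu>1$. We use the theorem of Penrose (1999). Consider $N$ independent points with a density $q$ that is continuous and positive on its compact connected support $\Omega$, which has a smooth boundary. The longest edge $M_N$ of their minimal spanning tree satisfies, almost surely,
$$\frac{N\omega_dM_N^d}{\log N}\to\max\Big(\frac1{\min_\Omega q},\ \frac{2(d-1)}{d\min_{\partial\Omega}q}\Big).$$
Apply this to the observations in smooth connected domains lying between corresponding components of $\mathscr L(t+\eta)$ and $\mathscr L(t+\eta/2)$. It shows that whp exactly $k$ components of the graph meet $\mathscr L(t+\eta)$.

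Suppose that $\mathcal K$ is another component. Set $H=f$ if $\max_{\mathcal K}f>t+Ah$, and $H=\hat f_n$ otherwise. Let $X$ maximize $H$ on $\mathcal K$, and let $e$ be the direction of $\nabla H(X)$. By (4.1) and Lemma 5.1, two facts hold on any ball $B(X,Lr)$ with $L$ fixed:

- $H$ is affine up to $o(r)$, with slope between two positive constants;
- an observation at which $H$ exceeds its value at some vertex is itself a vertex.

When $H=f$, every observation in this ball is in fact a vertex. Put $N=8^d$. There are three possibilities.

*1. The component leaves $B(X,6Nr)$.* Follow a path in $\mathcal K$ from $X$ until it first exits this ball. Let $e'$ be a unit vector at $45$ degrees from $e$. For one $v\in\{e,e'\}$, the endpoint of the path is at distance at least $2Nr$ from the line $X+\mathbb Rv$. Steps have length at most $r$. So the path contains vertices $Y_1,\dots,Y_N$ whose distances to this line lie in the intervals $[(2j-2)r,(2j-1)r]$, $1\le j\le N$.

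For each $j$, consider the balls $B(Y_j+irv/2,\ r/8)$ with $1\le i\le24N+8$. On all of them $H>H(Y_j)$, and on the last one $H>H(X)$. If none were empty, they would supply a path of vertices from $Y_j$ to a point higher than $X$, which is impossible. So one of them is empty. Balls with different $j$ are disjoint, and we obtain $N$ empty balls of total volume $\omega_dr^d$.

*2. The component stays in $B(X,6Nr)$, and all observations in $B(X,(6N+1)r)$ are vertices.* Take the points of $\mathcal K$ with the largest and the smallest first coordinate. The outward open half-balls of radius $r$ at these points are disjoint and empty. Their total volume is again $\omega_dr^d$.

*3. The component stays in $B(X,6Nr)$, and some observation in $B(X,(6N+1)r)$ is not a vertex.* Then $H=\hat f_n$ and $|\hat f_n(X)-\hat t|\le Cr$. Since $X$ is a peak, the cap $\{x\in B(X,r):e\cdot(x-X)>\theta r\}$ is empty, for any fixed $\theta>0$ and large $n$.

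Fix a small $\gamma>0$. Approximate these empty sets from inside by unions of cubes from a fixed grid of side $\delta r$, with $\delta$ and $\theta$ small.

In cases 1 and 2, we obtain an empty union of diameter $O(r)$ and volume at least $(1-\gamma)\omega_dr^d$, on which $f\ge t-o(1)$. There are $O(r^{-d})=O(n)$ such unions. Each is empty with probability at most $n^{-\mu(1-\gamma)+o(1)}$. As $\mu>1$, whp these cases do not occur.

For case 3, use the coupling with $\pi=1$. By Lemma 5.2(a), $X$ belongs to $\{|\hat f_n'-\hat t'|\le C\ell\}$. By Lemma 5.1(a) and (c) for $\mathcal X'$, this set is covered by $O(\ell/r^d)=n^{(d-1)/d+o(1)}$ balls of radius $r$ centered in it. So there are at most $n^{(d-1)/d+o(1)}$ candidate unions, and their list is determined by $\mathcal X'$. Each has volume at least $(1-\gamma)\omega_dr^d/2$. By Lemma 5.2(b), the conditional probability that one of them is empty is at most
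$$n^{(d-1)/d-\mu(1-\gamma)/2+o(1)},$$
which tends to zero for small $\gamma$. Hence $k_n=k$ whp.

**The case $\mu<2(d-1)/d$.** Fix $\gamma>0$ with $\mu(1+\gamma)/2<(d-1)/d$, and let $\theta>0$ be small. Use the coupling with $\pi=(\log n)^{-4}$, so that whp $\sup_S|\hat f_n-\hat f_n'|\le\theta r$. Condition on a sample $\mathcal X'$ satisfying (4.1), Lemma 5.1 and Lemma 5.2(b).

Consider the levels $\tau\in\theta r\mathbb Z$ with $|\tau-t|\le3Ah/4$. There are at most $n$ of them. For each, choose $c\ell^{1-d}$ points $z$ on $\{\hat f_n'=\tau+(C_1+2)\theta r\}$, separated as in Lemma 5.1(c). Then $\hat f_n'\ge\tau+2\theta r$ on $B(z,\theta r)$. Put
$$W_z=\{x:\ \theta r<\|x-z\|\le(1+\theta)r,\ \ \hat f_n'(x)\ge\tau-2\theta r\}.$$
By Lemma 5.1(a) and (b), $W_z$ lies in a half-space whose boundary is within $C\theta r$ of $z$. So $\lambda(W_z)\le(1+\gamma)\omega_dr^d/2$ if $\theta$ is small.

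Let $\mathsf F_z$ be the event that all cubes meeting $B(z,2r)$ are marked, $W_z$ is empty, and $B(z,\theta r)$ is not. Apply Lemma 5.2(b) to $W_z$ and to $W_z\cup B(z,\theta r)$, and subtract. This gives
$$\mathbb P(\mathsf F_z\mid\mathcal X')\ge\pi^{2^d}\,n^{-\mu(1+\gamma)/2-o(1)}.$$
For a given $\tau$, these events involve disjoint sets of cubes, so they are conditionally independent. By Chernoff's bound, whp at least $n^c$ of them occur for every $\tau$.

Finally, select $\tau$ with $|\hat t-\tau|\le\theta r$. On $\mathsf F_z$, the observations in $B(z,\theta r)$ are vertices. Any other vertex adjacent to one of them would lie in $W_z$, which is empty. They therefore form a component, and $k_n\ge n^c$ whp. □

## A Auxiliary results on $\mathcal C$

Call $u\in L^2$ *$\rho$-admissible* if $x_1+K*u(x)\le K*u(0)$ for all $\|x\|\le\rho$. We shall use the identity
$$K*K(0)-K*K(x)=\tfrac12\|K-K(\cdot-x)\|_2^2,\tag{A.1}$$
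whose right side is positive for $x\ne0$.

**Lemma A.1.** *Let Assumption 3a hold.*

*(i) $0<\mathcal C(\rho)<\infty$. It is the least norm of a $\rho$-admissible function, attained at some $u_\rho$.*

*(ii) $\mathcal C$ is nondecreasing and continuous.*

*(iii) $\mathcal C(\rho)/\rho\to1/\|K\|_2$ as $\rho\to\infty$.*

*(iv) Under Assumption 3b, $\mathcal C(\rho)\to1/\|\partial_1K\|_2$ as $\rho\to0$.*

**Proof.** (i) Dirac masses show that $\mathcal C(\rho)>0$. If $u$ is admissible, integration gives $\int x_1\,d\nu\le\langle u,K-K*\nu\rangle$, so $\mathcal C(\rho)\le\|u\|_2$. The function $-y_1\mathbf 1\{\|y\|\le\rho+1\}$ is admissible, so $\mathcal C(\rho)$ is finite.

The expression $\langle u,K-K*\nu\rangle-\int x_1\,d\nu$ is affine in each argument and weakly continuous in $u$, and balls of $L^2$ are weakly compact. The minimax theorem (Fan, 1953) gives
$$\max_{\|u\|_2\le\mathcal C(\rho)}\inf_\nu\Big\{\langle u,K-K*\nu\rangle-\int x_1\,d\nu\Big\}=\inf_\nu\Big\{\mathcal C(\rho)\|K-K*\nu\|_2-\int x_1\,d\nu\Big\}\ge0.$$
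Testing against Dirac masses and using the continuity of $K*u$, we see that a maximizer is admissible.

(ii) Monotonicity and left continuity follow from (2.1). For $\gamma>0$, (A.1) shows that $u_\rho+\gamma K$ satisfies the constraint strictly on $0<\|x\|\le\rho$. It is therefore admissible for a slightly larger radius, which gives right continuity.

(iii) Let $\nu$ be uniform on $N$ points of the open ball that are more than $2$ apart and within a bounded distance of $\rho e_1$. This gives $\liminf\mathcal C(\rho)/\rho\ge(1+1/N)^{-1/2}/\|K\|_2$ for every $N$. Conversely, $K*K$ vanishes outside $B(0,2)$. Hence
$$u_2+\frac{\rho+2\|K*u_2\|_\infty}{\|K\|_2^2}\,K$$
is $\rho$-admissible, and its norm is $\rho/\|K\|_2+O(1)$.

(iv) The bound $\|K-K(\cdot-se_1)\|_2\le s\|\partial_1K\|_2$ gives $\mathcal C(\rho)\ge1/\|\partial_1K\|_2$. Conversely, fix $\gamma>0$. Choose $u\in C_c^\infty$, odd in $y_1$ and even in the other coordinates, with $\langle u,\partial_1K\rangle=1$ and $\|u\|_2\le1/\|\partial_1K\|_2+\gamma$. The function $x_1+K*u(x)$ is smooth and odd, and its gradient vanishes at the origin. It is thus $O(\|x\|^3)$. Near the origin, (A.1) is equivalent to $\|\partial_1K\|_2^2\|x\|^2/2$. So $u+\gamma K$ is $\rho$-admissible for small $\rho$. □

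**Remark A.2.** For the uniform kernel, let $v_d=\lambda(B(0,1)\setminus B(e_1,1))$. Then
$$\omega_d/\sqrt{2v_d}\ \le\ \mathcal C(1)\ \le\ \omega_d^{3/2}/v_d.$$
The lower bound comes from Dirac masses approaching $e_1$. For the upper bound, $s\mapsto\lambda(B(0,1)\setminus B(se_1,1))$ is concave, so $\omega_d^2K/v_d$ is 1-admissible. In the plane, $1.60<\mathcal C(1)<2.92$.

## B Auxiliary results on $\mathscr L(t)$

Let $0<t_1\le t_2<\sup f$, and suppose that $[t_1,t_2]$ contains no critical value of $f$. By compactness, neither does $J=[t_1-\eta,t_2+\eta]$ for some $\eta\in(0,t_1/2)$. The flow of $\nabla f/\|\nabla f\|^2$ defines a bi-Lipschitz $C^1$ diffeomorphism
$$\Psi:\{f=t_1\}\times J\to\{f\in J\},\qquad f(\Psi(x,\tau))=\tau;$$
see the proof of Theorem 3.1 in Milnor (1963). The curves $\Psi(x,\cdot)$ are the gradient lines. We take $t_1=t_2=t$, except in Theorem 2.3, and use two immediate consequences.

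1. The sets $\mathscr L(\tau)$, $\tau\in J$, have the same finite number of components. These are compact and path connected, and inclusion matches them one to one.
2. For intervals $J'\subset J$, the volume of $\{f\in J'\}$ lies between two positive multiples of the length of $J'$. The same holds for its intersection with a fixed neighborhood of a point of $\Gamma$, provided $J'$ is close enough to $t$.
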